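\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Private Prediction with Optimal Dependence on the Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private predictor uses one labeled sample to answer a stream of $T$ classification queries, and its whole transcript must be differentially private. Yan~\cite{Yan26} showed that $\tilde O(d^{3.5}\log^{3.5}T)$ examples suffice for a class of VC dimension $d$ against an oblivious adversary, and that $\tilde O(d^{5.5}\log T)$ suffice for halfspaces over $\R^d$ against an adaptive adversary.

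We improve both bounds and determine the dependence on $T$ for adaptive adversaries. For every class of VC dimension $d$ we use $O(d\log T)+\tilde O(d^{1.5})$ examples. For halfspaces we use $O(\log T)+\tilde O(d^{2.5})$ examples, so the coefficient of $\log T$ does not depend on the dimension. We also prove that $\Omega(\log T)$ examples are necessary for every class of infinite Littlestone dimension, even for improper predictors and for $\delta$ of order $1/\log T$.
\end{abstract}

\section{Introduction}
A PAC learner~\cite{Valiant84} for a class $\C$ receives points drawn from an unknown distribution $\D$ and labeled by an unknown concept $c\in\C$, and outputs a hypothesis with small error on $\D$. For constant error, $\Theta(VC(\C))$ examples are necessary and sufficient. When the examples are sensitive, one also asks that the hypothesis be differentially private~\cite{DMNS06,KLNRS08}. This is possible exactly when $\C$ has finite Littlestone dimension~\cite{ALMM19,BLM20}, and a sample nearly linear in that dimension then suffices~\cite{MY26}. Thresholds and halfspaces over the reals have infinite Littlestone dimension, so they have no private learner.

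In private prediction, due to Dwork and Feldman~\cite{DF18}, the hypothesis stays hidden and only its answers to queries are released. By composition, a class of VC dimension $d$ can be predicted for $T$ rounds from $O(d\sqrt T)$ examples~\cite{DF18,BTT18}. If all queries are known in advance, $O(d\log T)$ examples suffice~\cite{BNS15}. If the queries are drawn from $\D$, the sample need not grow with $T$ at all~\cite{NB20,NNSY23}.

Yan~\cite{Yan26} obtained polylogarithmic dependence on $T$ for adversarial streams. The bounds are $\tilde O(d^{3.5}\log^{3.5}T)$ for any class against an oblivious adversary, and $\tilde O(d^{5.5}\log T)$ for halfspaces against an adaptive one. Both predictors need at least $\log T$ voters, each trained on at least $d$ examples, so the dimension multiplies $\log T$. We study the following question.
\begin{mdframed}
\begin{center}
How fast must the sample grow with the number of adaptive queries,\\ and must this growth be multiplied by the dimension?
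\end{center}
\end{mdframed}

\subsection{Adversary models}
Three ways of generating the queries appear in this paper.
\begin{itemize}
\item \textbf{Offline adversary.} The predictor sees all $T$ queries before it answers any of them.
\item \textbf{Oblivious online adversary.} The queries are fixed beforehand, and each must be answered before the next is shown.
\item \textbf{Adaptive online adversary.} Each query may depend on all earlier answers. The adversary may know $\D$ and $c$. Our three main theorems concern this model.
\end{itemize}

\subsection{Our Result}
Let $\alpha$ be the error, $\beta$ the failure probability, and $(\varepsilon,\delta)$ the privacy parameters. In our bounds, $\tilde O$ hides factors polylogarithmic in $d,1/\alpha,1/\beta,1/\varepsilon,1/\delta$. It hides nothing that depends on $T$.
\begin{enumerate}
\item \textbf{All VC classes (Theorem~\ref{thm:vc}).} Every class of VC dimension $d$ has a private predictor for $T$ adaptive queries with sample size
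\[
O\!\left(\frac{d\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{1.5}}{\alpha^4\varepsilon}\right).
\]
For constant $\alpha$, the first term matches the offline bound of~\cite{BNS15}.
\item \textbf{Halfspaces (Theorem~\ref{thm:half}).} For halfspaces over $\R^d$, the sample size is
\[
O\!\left(\frac{\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{2.5}}{\alpha^4\varepsilon}\right).
\]
Thus, beyond a polynomial start-up cost, $N$ examples answer $2^{\Omega(\alpha^2\varepsilon N)}$ adaptive queries in any dimension.
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} Every class of infinite Littlestone dimension, including thresholds and halfspaces, requires $\Omega(\log T/(\alpha\varepsilon))$ examples. This holds when $\alpha$ and $\delta\log T/\varepsilon$ are below an absolute constant.
\end{enumerate}
For fixed small $\alpha$, the sample complexity of halfspaces is therefore $\Theta(\log T/\varepsilon)$ for large $T$, with constants independent of $d$. See Corollary~\ref{cor:tight} and Table~\ref{tab}.

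\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Adversary} & \textbf{Class} & \textbf{Sample size} & \textbf{Reference}\\
\hline
Adaptive & VC dimension $d$ & $O(d\sqrt T)$ & \cite{DF18,BTT18}\\
Offline & VC dimension $d$ & $O(d\log T)$ & \cite{BNS15}\\
Oblivious & VC dimension $d$ & $\tilde O(d^{3.5}\log^{3.5}T)$ & \cite{Yan26}\\
Adaptive & halfspaces over $\R^d$ & $\tilde O(d^{5.5}\log T)$ & \cite{Yan26}\\
\hline
Adaptive & VC dimension $d$ & $O(d\log T)+\tilde O(d^{1.5})$ & Theorem~\ref{thm:vc}\\
Adaptive & halfspaces over $\R^d$ & $O(\log T)+\tilde O(d^{2.5})$ & Theorem~\ref{thm:half}\\
Adaptive & infinite Littlestone dimension & $\Omega(\log T)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Sample size as a function of $d$ and $T$. Accuracy and privacy parameters are suppressed.}\label{tab}
\end{table}

\subsection{The main ideas}
\begin{enumerate}
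\item \textbf{Ideas from previous works.} As in~\cite{DF18,BTT18}, we train teachers on disjoint blocks and add noise to their vote. From~\cite{Yan26} we take the plan of charging each costly round to a count of labelings that can only shrink. Goel et al.~\cite{GHMS23} used a potential evaluated on random points from $\D$ to decide when to abstain on adversarial points, and our potential plays a similar role. Our halfspace subroutine fixes one coordinate at a time, as in~\cite{BMNS19,KMST20,KT26}. The lower bound uses the Ramsey argument of Alon et al.~\cite{ALMM19} and extends the nested-interval argument that Cohen et al.~\cite{CLNSS24} gave for private counters.

\item \textbf{Reducing a stream to a few offline calls.} Consider the sets on which two concepts can disagree while agreeing on all past queries.
\begin{enumerate}
\item A teacher votes only on a query that removes a constant weighted fraction of the traces of such sets on its own block. This happens $\tilde O(d)$ times in any stream. Bounded noise then makes the vote private at a cost independent of $T$.
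\item When too few teachers vote, we use a default concept obtained by labeling the past queries offline. The default is correct on most such points until the mass of possible disagreement has dropped by $\Omega(\alpha)$. So it is recomputed only $O(1/\alpha)$ times.
\item We detect these drops by the sparse vector technique. The monitored quantity changes by $1/n$ when one of $n$ \emph{examples} changes, so its $\log T$ cost is not multiplied by a block size.
\end{enumerate}
For halfspaces we then give an offline labeler whose cost grows only as $\log\log T$.

\item \textbf{The lower bound.} The adversary sweeps its queries across the support of $\D$ at secret times. Privacy prevents the predictor from singling out the moment at which the sweep ends, even if it may make polynomially many guesses. A counter must be correct on every query, but a predictor may err on most queries of the sweep, so~\cite{CLNSS24} does not apply directly. Our adversary therefore measures time by counting the steps at which the predictor's behavior would be wrong. A counting argument shows that this clock is regular enough for the adversary to place the support of $\D$ under public test queries.
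\end{enumerate}

\subsection{Discussion and Open Questions}
Our results concern sample size, and we make no claim about running time. Three gaps remain.
\begin{enumerate}
\item \textbf{General classes.} The worst-case coefficient of $\log T$ lies between $1$ and $d$. By Theorem~\ref{thm:reduction}, any improvement for offline labeling carries over to adaptive streams.
\item \textbf{Accuracy.} For halfspaces the coefficient of $\log T/\varepsilon$ lies between $1/\alpha$ and $1/\alpha^2$. We have not optimized the power of $1/\alpha$ in the additive terms, which is larger than in~\cite{Yan26}, or the constants in the lower bound.
\item \textbf{Oblivious adversaries.} Our lower bound uses adaptivity. Can thresholds be predicted against an oblivious adversary from $o(\log T)$ examples?
\end{enumerate}

\section{Prediction Model}
We use the model of~\cite{NNSY23,Yan26}.
\begin{mdframed}
\textbf{Private Prediction.} Let $\C\subseteq\{\pm1\}^X$. The predictor receives $S\in(X\times\{\pm1\})^N$. In round $j\in[T]$ it first fixes a hypothesis $h_j:X\to\{\pm1\}$, which it keeps hidden. The adversary then chooses $x_j$ from its own coins and the earlier answers, and receives $h_j(x_j)$.
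\end{mdframed}
Write $\err_\D(h)=\Pr_{x\sim\D}[h(x)\ne c(x)]$.
\begin{definition}
An algorithm is an $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $\C$ against $T$ adaptive queries if the following hold for every adversary.
\begin{enumerate}
\item \textbf{Privacy.} The transcript is an $(\varepsilon,\delta)$-differentially private function of $S$. Here $S$ is arbitrary and need not be realizable.
\item \textbf{Accuracy.} For every $\D$ and $c\in\C$, if $S$ is drawn i.i.d.\ from $\D$ and labeled by $c$, then with probability at least $1-\beta$ we have $\err_\D(h_j)\le\alpha$ for all $j\in[T]$.
\end{enumerate}
\end{definition}

\begin{definition}
An $(\varepsilon,\delta,\alpha,\beta)$-offline labeler for $\C$ receives a labeled sample and a set $Z$ of at most $T$ points, and outputs $g\in\C$. For every $Z$ it is $(\varepsilon,\delta)$-differentially private in the sample. For every $Z$, $\D$ and $c\in\C$, with probability at least $1-\beta$ some $h\in\C$ with $\err_\D(h)\le\alpha$ agrees with $g$ on $Z$.
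\end{definition}
The output $g$ itself may have large error. Throughout, $d\ge1$, $T\ge16$, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2)$. We make the usual measurability assumptions on $\C$.

\section{Preliminaries}
\subsection{Learning Theory}
The \emph{trace} of $W\subseteq X$ on a tuple $U=(u_1,\dots,u_n)$ is the vector $\pi=(\mathbf 1[u_i\in W])_{i\le n}$, and $|\pi|$ is its number of ones. The tuple is an \emph{$a$-approximation} for a family $\W$ if $\big||\pi|/n-\D(W)\big|\le a$ for every $W\in\W$.
\begin{fact}[Sauer's lemma and uniform convergence~\cite{VC71}]\label{fact:vc}
A class of VC dimension $d$ induces at most $(n+1)^d$ labelings of $n$ points. Suppose $\W$ has at most $(n+1)^v$ traces on any $n$ points, for all $n$. Then an i.i.d.\ sample of size at least $C(v\log(2v/a)+\log(1/\beta))/a^2$ is an $a$-approximation for $\W$ with probability at least $1-\beta$, where $C$ is an absolute constant.
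\end{fact}

\subsection{Differential Privacy}
A mechanism $M$ is $(\varepsilon,\delta)$-differentially private~\cite{DMNS06} if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one entry. If $S,S'$ differ in $r$ entries and $f$ takes values in $[0,1]$, group privacy gives
\begin{equation}\label{eq:group}
\E f(M(S))\le e^{r\varepsilon}\big(\E f(M(S'))+r\delta\big).
\end{equation}

\begin{fact}[Advanced composition~\cite{DRV10}]\label{fact:comp}
An adaptive composition of $r$ mechanisms, each $\big(\varepsilon/\sqrt{8r\ln(2/\delta)},\ \delta/(2r)\big)$-differentially private, is $(\varepsilon,\delta)$-differentially private.
\end{fact}

\begin{fact}[Sparse vector, see~\cite{DR14}]\label{fact:sv}
There is an $(\varepsilon,0)$-differentially private algorithm that is given a threshold $\tau$, receives up to $T$ adaptive queries of sensitivity $1/n$, and on each either passes, or fires and halts. Let $a=6\ln((T+1)/\beta)/(\varepsilon n)$. With probability at least $1-\beta$, it passes only on values at least $\tau-a$ and fires only on a value at most $\tau+a$.
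\end{fact}

\begin{lemma}[Bounded noise]\label{lem:noise}
Let $\xi$ have density proportional to $e^{-\varepsilon|\xi|/2}$ on $[-A,A]$, where $A\ge2+(2/\varepsilon)\ln(1/\delta)$. Adding $\xi$ to a quantity of sensitivity $2$ is $(\varepsilon,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Two shifts at distance at most $2$ have density ratio at most $e^\varepsilon$ on their common support. Each puts mass at most $\Pr[\xi>A-2]\le e^{-\varepsilon(A-2)/2}\le\delta$ outside it.
\end{proof}

The next lemma is the moment argument of Dwork et al.~\cite{DFHPRR15} for generalization under privacy.
\begin{lemma}\label{lem:gen}
Let $U_1,\dots,U_k$ be i.i.d., let $r\le k$ be a positive integer, and let $\delta\le\mu^r/r$. Suppose a $(1,\delta)$-differentially private mechanism on $(U_1,\dots,U_k)$ always outputs a $[0,1]$-valued function $q$ whose mean on a fresh $U$ is at most $\mu$. Then $\Pr[\sum_iq(U_i)\ge r+e^2\mu k]\le2e^{-r}$.
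\end{lemma}
\begin{proof}
Fix $r$ distinct indices. If the mechanism is run with these entries replaced by independent copies, the product of $q$ over the original entries has mean at most $\mu^r$. By~\eqref{eq:group}, in the real run it has mean at most $e^r(\mu^r+r\delta)\le2(e\mu)^r$. Let $Y$ be the sum of these products over all ordered $r$-tuples of distinct indices, so $\E Y\le2(e\mu k)^r$. If $\sum_iq(U_i)\ge r+e^2\mu k$, then summing over one index at a time gives $Y\ge(e^2\mu k)^r$. Now apply Markov's inequality.
\end{proof}

We also need a version of the choosing mechanism of Beimel et al.~\cite{BNS13}.
\begin{lemma}\label{lem:choose}
Suppose each candidate has a nonnegative score of sensitivity $1$, and on every dataset at most $K\ge1$ candidates have positive score. Let $\Delta=(8/\varepsilon)\ln(8K/(\beta\varepsilon\delta))$. There is an $(\varepsilon,\delta)$-differentially private mechanism that, whenever some score is at least $\Delta$, returns a candidate of positive score with probability at least $1-\beta$.
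\end{lemma}
\begin{proof}
Give weight $e^{\varepsilon q/4}$ to each candidate of score $q>0$ and weight $e^{\varepsilon\Delta/8}$ to a failure symbol, and sample in proportion to weight. If some score is at least $\Delta$, failure has probability at most $e^{-\varepsilon\Delta/8}\le\beta$.

Let $S,S'$ be neighbors. Candidates that are positive on $S$ but not on $S'$ have total weight at most $2K\le(\varepsilon\delta/4)e^{\varepsilon\Delta/8}$, and so total probability at most $\delta$. The same holds with $S,S'$ exchanged. The two normalizing sums are therefore within a factor $e^{\varepsilon/4}+\varepsilon/4\le e^{\varepsilon/2}$. Hence the probabilities of any outcome possible on both datasets are within a factor $e^{\varepsilon}$.
\end{proof}

\section{From Offline Labeling to Adaptive Prediction}\label{sec:reduction}
In this section we turn an offline labeler for a class $\C$ of VC dimension $d$ into a predictor for adaptive queries. Let $w=\lceil501/\alpha\rceil$ and $a=1/w$. A \emph{disagreement set} has the form $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\C$. Let $\W$ be the family of unions of $w$ disagreement sets. It contains $\emptyset$ and every disagreement set, and it has at most $(n+1)^{2dw}$ traces on $n$ points. For $Z\subseteq X$ let
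\[
\W(Z)=\{W\in\W:W\cap Z=\emptyset\},\qquad \Psi(Z)=\sup_{W\in\W(Z)}\D(W).
\]
For a sample $M$, let $\Psi_M(Z)$ be the same supremum under the empirical distribution of $M$. It has sensitivity $1/|M|$.

Given a block size $m$, put
\[
\Gamma=2dw\ln(m+2),\qquad \gamma=\frac{\Gamma}{am},\qquad \Lambda=\frac{3\Gamma}{a}.
\]
We will choose $m\ge\Lambda/a$, so that $\gamma\le a/3$. For a tuple $U$ of at most $m+1$ points, define the potential
\[
\phi(U,Z)=\ln\sum_{\pi}e^{\gamma|\pi|},
\]
where $\pi$ ranges over the distinct traces of $\W(Z)$ on $U$. There are at most $e^\Gamma$ of them, and the zero trace is one. Hence $0\le\phi\le\Gamma+\gamma(m+1)\le\Lambda$. Both $\phi$ and $\Psi$ are non-increasing in $Z$. We write $U+x$ and $Z+x$ for the result of adding a point $x$.

\subsection{The Predictor}
Algorithm~\ref{alg} gives the predictor. The parameters $k,m,m',\varepsilon_0,\delta_1,r$ are fixed in Appendix~\ref{app}.

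\begin{algorithm}[ht]
\caption{Predictor from an offline labeler}\label{alg}
\textbf{Input:} A sample split by position into teacher blocks $S_1,\dots,S_k$ of size $m$, monitor blocks $M_1,\dots,M_w$ of size $m'$, and labeler blocks $L_1,\dots,L_w$.
\begin{enumerate}
\item Let $U_i$ be the points of $S_i$, and let $f_i\in\C$ minimize the error on $S_i$. Let monitor $\ell$ be the algorithm of Fact~\ref{fact:sv} on $M_\ell$ with threshold $1-\ell a$. Set $\ell=0$, and let $g\in\C$ be a fixed concept.
\item For $j=1,\dots,T$, with $Z_j=\{x_1,\dots,x_{j-1}\}$:
\begin{enumerate}
\item While $\ell<w$ and monitor $\ell+1$ fires on $\Psi_{M_{\ell+1}}(Z_j)$: increase $\ell$ by one, and replace $g$ by the output of the labeler on $(L_\ell,Z_j)$.
\item Say that teacher $i$ \emph{votes} on $x$ if $\phi(U_i,Z_j)-\phi(U_i,Z_j+x)\ge1/4$. Let $v_j(x)$ be the sum of $f_i(x)$ over the teachers that vote on $x$.
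\item Draw $\xi_j$ with density proportional to $e^{-\varepsilon_0|\xi|/2}$ on $[-k/10,k/10]$. Let $h_j(x)$ be the sign of $v_j(x)+\xi_j$ if $|v_j(x)+\xi_j|>k/3$, and $g(x)$ otherwise.
\item Receive $x_j$ and output $h_j(x_j)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Analysis}
\begin{claim}[Privacy Guarantee]\label{clm:privacy}
Algorithm~\ref{alg} is $(\varepsilon,\delta)$-differentially private. It is also $(\varepsilon,\delta_1)$-differentially private under replacement of a whole teacher block.
\end{claim}
\begin{proof}
Fix two inputs that differ in one block. A monitor block or labeler block is read by a single private subroutine. The rest of the interaction can be simulated from the outputs of that subroutine and the common blocks, which proves the claim in these cases.

Suppose the inputs differ in $S_i$. Each vote of teacher $i$ on an actual query lowers $\phi(U_i,Z_j)$ by at least $1/4$. So on any stream, each of the two versions of this teacher votes at most $R=\lceil4\Lambda\rceil$ times. Call round $j$ special if either version votes on $x_j$. There are at most $2R$ special rounds, and the two inputs and $x_1,\dots,x_j$ determine whether round $j$ is special. In the other rounds $v_j(x_j)$ is the same on both inputs, and in special rounds it differs by at most $2$.

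Thus a simulator that knows both inputs needs only the values $v_j(x_j)+\xi_j$ of the special rounds. By Lemma~\ref{lem:noise}, Fact~\ref{fact:comp} and our choice of $k$ and $\varepsilon_0$, these values are together $(\varepsilon,\delta_1)$-differentially private. Finally, $\delta_1\le\delta$.
\end{proof}

For accuracy we track how much a fresh point raises the potential. For an $m$-tuple $U$ let
\[
\gain(U,Z)=\E_{x\sim\D}\big[\phi(U+x,Z)-\phi(U,Z)\big].
\]
Every trace on $U$ has one or two extensions to $U+x$. So the quantity in brackets lies in $[0,\ln(1+e^\gamma)]\subseteq[0,1]$.

We use the variational formula for $\phi$. Any random trace $\pi$ of $\W(Z)$ on $U$ satisfies $\phi(U,Z)\ge\Ent(\pi)+\gamma\E|\pi|$, where $\Ent$ is Shannon entropy in nats. Equality holds for the \emph{Gibbs distribution}, which has probabilities proportional to $e^{\gamma|\pi|}$.

\begin{claim}\label{clm:cover}
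Let $Z\subseteq Z_j$, and let $E$ be a disagreement set disjoint from $Z$. If $U_i$ is an $a$-approximation for $\W$, then
\[
\D\{x\in E:\text{teacher $i$ does not vote on $x$ in round $j$}\}\le2\big(\Psi(Z)-\Psi(Z_j)\big)+8a+5\,\gain(U_i,Z_j).
\]
\end{claim}
\begin{proof}
For each trace $\pi$ of $\W(Z_j)$ on $U_i$, fix a set $W_\pi\in\W(Z_j)$ with that trace. Draw $\pi$ from the Gibbs distribution. Since $\phi\ge\gamma\max|\pi|$ and $\Ent(\pi)\le\Gamma$, we have $\E|\pi|\ge\max|\pi|-am$. Using the approximation property twice gives $\E\,\D(W_\pi)\ge\Psi(Z_j)-3a$.

Write $W_\pi$ as a union of $w$ disagreement sets. Removing a suitable one of them loses mass at most $1/w=a$. Replacing it by $E$ gives a member of $\W(Z)$, so
\[
\Psi(Z)\ge\D(W_\pi)-a+\D(E\setminus W_\pi).
\]
Hence $\E\,\D(E\setminus W_\pi)\le\Psi(Z)-\Psi(Z_j)+4a$. Let $P(x)=\Pr_\pi[x\in W_\pi]$. By Markov's inequality, the points $x\in E$ with $P(x)<1/2$ have mass at most $2(\Psi(Z)-\Psi(Z_j))+8a$.

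Now consider the traces of $\W(Z_j)$ on $U_i+x$. Those ending in $0$ correspond exactly to the traces of $\W(Z_j+x)$ on $U_i$. Those ending in $1$ include $(\pi,1)$ whenever $x\in W_\pi$. Therefore
\[
e^{\phi(U_i+x,Z_j)}\ge e^{\phi(U_i,Z_j+x)}+P(x)\,e^{\phi(U_i,Z_j)}.
\]
If $P(x)\ge1/2$ and the teacher does not vote on $x$, this gives
\[
\phi(U_i+x,Z_j)-\phi(U_i,Z_j)\ge\ln(e^{-1/4}+1/2)>1/5.
\]
Such points have mass at most $5\,\gain(U_i,Z_j)$.
\end{proof}

The next claim is the self-bounding property of combinatorial entropies~\cite{BLM00}.
\begin{claim}\label{clm:loo}
For every fixed $Z$, we have $\E_{U\sim\D^m}\,\gain(U,Z)\le a$.
\end{claim}
\begin{proof}
Let $V$ be an $(m+1)$-tuple, and let $\pi$ have the Gibbs distribution for $(V,Z)$. Write $V_{-i}$ and $\pi_{-i}$ for the result of deleting coordinate $i$. The variational formula gives
\[
\phi(V,Z)-\phi(V_{-i},Z)\le\Ent(\pi_i\mid\pi_{-i})+\gamma\E\pi_i\le\Ent(\pi_i\mid\pi_1,\dots,\pi_{i-1})+\gamma\E\pi_i.
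\]
The right side sums over $i$ to $\phi(V,Z)\le\Lambda$. For $V\sim\D^{m+1}$, each left side has mean $\E_U\gain(U,Z)$. So this mean is at most $\Lambda/(m+1)\le a$.
\end{proof}

A union bound over all rounds would make the number of teachers depend on $T$. We use monotonicity instead.
\begin{claim}\label{clm:gain}
With probability at least $1-\beta/4$, every round $j$ satisfies $\frac1k\sum_i\gain(U_i,Z_j)\le16a$.
\end{claim}
\begin{proof}
Let $\bar\phi(Z)=\E_{U\sim\D^m}\phi(U,Z)$. Group the rounds by the value of $\lfloor\bar\phi(Z_j)/a\rfloor$. There are at most $\Lambda/a+1$ possible values, and each group is an interval. Fix a value. If its group is empty, let $q=0$. If its group is $[s,s']$, let
\[
q(U)=\min\big\{1,\ \E_x\phi(U+x,Z_s)-\phi(U,Z_{s'})\big\}.
\]
By monotonicity, $0\le\gain(U,Z_j)\le q(U)$ for all $U$ and all $j\in[s,s']$. By Claim~\ref{clm:loo}, the mean of $q$ on a fresh $U$ is at most $a+\bar\phi(Z_s)-\bar\phi(Z_{s'})\le2a$.

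The function $q$ is determined by $\D$ and the queries. By Claim~\ref{clm:privacy}, it is a $(1,\delta_1)$-differentially private function of $(U_1,\dots,U_k)$. Apply Lemma~\ref{lem:gen} with $\mu=2a$. Except with probability $2e^{-r}$, we get $\frac1k\sum_iq(U_i)\le r/k+2e^2a\le16a$. A union bound over the values finishes the proof.
\end{proof}

\begin{claim}[Accuracy Guarantee]
With probability at least $1-\beta$, every $h_j$ has error at most $\alpha$.
\end{claim}
\begin{proof}
Each of the following events fails with probability at most $\beta/4$.
\begin{enumerate}
\item All teacher and monitor blocks are $a$-approximations for $\W$.
\item All monitors are accurate to within $a$.
\item Every call to the labeler succeeds with error parameter $a$. Here we use that $L_\ell$ is unread before its call, so it is independent of the set $Z_j$ passed with it.
\item The conclusion of Claim~\ref{clm:gain} holds.
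\end{enumerate}
Assume all four. Fix a round $j$, and take $\ell$ and $g$ after step (a). Let $Z\subseteq Z_j$ be the set for which $g$ was computed, with $Z=\emptyset$ if $\ell=0$. Some $h\in\C$ with $\err_\D(h)\le a$ agrees with $g$ on $Z$; for $\ell=0$ take $h=c$. Let $E=\{x:g(x)\ne h(x)\}$.

Monitor $\ell$ fired on $Z$, so $\Psi(Z)\le1-\ell a+2a$. Monitor $\ell+1$ passed on $Z_j$, so $\Psi(Z_j)\ge1-(\ell+1)a-2a$. These bounds are trivially true when $\ell=0$ and $\ell=w$, respectively. Thus $\Psi(Z)-\Psi(Z_j)\le5a$.

Averaged over the teachers, the bound of Claim~\ref{clm:cover} is at most $10a+8a+80a=98a$. So the points of $E$ on which more than $k/5$ teachers do not vote have mass at most $490a$. Each $f_i$ has empirical error zero, and hence error at most $a$. So the points on which more than $k/10$ of the $f_i$ are wrong have mass at most $10a$. The points on which $h$ is wrong have mass at most $a$.

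Let $x$ lie outside these three sets. If $x\in E$, then $c(x)(v_j(x)+\xi_j)\ge4k/5-2k/10-k/10>k/3$, so $h_j(x)=c(x)$. If $x\notin E$, then $g(x)=c(x)$ and $c(x)(v_j(x)+\xi_j)\ge-k/5$, so again $h_j(x)=c(x)$. Hence $\err_\D(h_j)\le501a\le\alpha$.
\end{proof}

With the parameters of Appendix~\ref{app}, we have proved the following.
\begin{theorem}\label{thm:reduction}
Let $\C$ have VC dimension $d$, and let $a=1/\lceil501/\alpha\rceil$. Suppose $\C$ has an $(\varepsilon,\delta,a,a\beta/4)$-offline labeler with sample size $n$. Then $\C$ has an $(\varepsilon,\delta,\alpha,\beta)$-private predictor against $T$ adaptive queries with
\[
N=O\!\left(\frac n\alpha+\frac{\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{1.5}}{\alpha^4\varepsilon}\right).
\]
\end{theorem}

For a general class we label offline as in~\cite{BNS15}. The loss of a labeling of $Z$ is the least number of sample errors of a concept that induces it. This loss has sensitivity $1$, and there are at most $(T+1)^d$ labelings. Choose one with probability proportional to $e^{-\varepsilon\cdot\mathrm{loss}/2}$, and output a fixed concept that induces it. This is the exponential mechanism, and it is $(\varepsilon,0)$-differentially private.

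Some labeling has loss zero. So with probability at least $1-\beta/2$ the chosen loss is at most $(2/\varepsilon)\ln(2(T+1)^d/\beta)$. By Fact~\ref{fact:vc}, this is an $(\varepsilon,0,\alpha,\beta)$-offline labeler with sample size $O(d\log T/(\alpha\varepsilon))+\tilde O(d/(\alpha^2\varepsilon))$. Theorem~\ref{thm:reduction} now gives our first main result.

\begin{theorem}\label{thm:vc}
Every class of VC dimension $d$ has an $(\varepsilon,\delta,\alpha,\beta)$-private predictor against $T$ adaptive queries with
\[
N=O\!\left(\frac{d\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{1.5}}{\alpha^4\varepsilon}\right).
\]
\end{theorem}

\section{Prediction for Halfspaces}
In this section we build an offline labeler for halfspaces whose sample size grows as $\log\log T$. Let $p=d+1$. For $\theta\in\R^p$, let $h_\theta(x)=1$ if $\langle\theta,(x,-1)\rangle\ge0$, and $h_\theta(x)=-1$ otherwise. This class has VC dimension $p$. The parameters that induce a given labeling of a finite set form a convex set.

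\subsection{Additional Preliminaries}
We use the linear case of the cylindrical decomposition of Collins~\cite{Collins75}. Let $\F_p$ consist of the functions $\theta\mapsto\langle\theta,(x,-1)\rangle$ for $x\in Z$. Suppose $\F_i$ is a set of affine functions on $\R^i$. Each $f\in\F_i$ that depends on $\theta_i$ is a nonzero multiple of $\theta_i-r_f(\theta_1,\dots,\theta_{i-1})$, with $r_f$ affine. Let $\F_{i-1}$ consist of the members of $\F_i$ that do not depend on $\theta_i$, together with all differences $r_f-r_{f'}$. Then $|\F_{i-1}|\le|\F_i|^2$, so $|\F_i|\le T^{2^p}$ for all $i$.

An \emph{$i$-cell} is a nonempty convex subset of $\R^i$ on which each member of $\F_i$ has constant sign in $\{-,0,+\}$. Let $P$ be an $(i-1)$-cell. Over $P$, any two of the functions $r_f$ are either equal or strictly ordered. Their graphs and the open bands they delimit partition $P\times\R$ into at most $2T^{2^p}+1$ \emph{pieces}, which we number from bottom to top. Each piece is an $i$-cell. All parameters in a $p$-cell label $Z$ in the same way.

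\begin{claim}\label{clm:interval}
The pieces met by a convex subset of $P\times\R$ have consecutive numbers.
\end{claim}
\begin{proof}
Let $u<v<u'$ be piece numbers. Piece $v$ contains the graph over $P$ of an affine function: the piece itself, or the midline if the piece is a band. Piece $u$ lies strictly below this graph and piece $u'$ strictly above it. So every segment from piece $u$ to piece $u'$ meets piece $v$.
\end{proof}

\subsection{An Offline Labeler for Halfspaces}
The error of the best parameter above a piece need not be quasi-convex in the piece number. Its sublevel sets do consist of few intervals, and this is enough.

\begin{claim}\label{clm:line}
Let $e_S:[M]\to\R$ have sensitivity $1$ in $S$. Suppose that for every $S$, each set $\{v:e_S(v)<t\}$ is a union of at most $I$ intervals. Let $\Delta$ be as in Lemma~\ref{lem:choose} with $K\ge I\lceil\log_2(M+1)\rceil$, and let $\rho$ be public. There is an $(\varepsilon,\delta)$-differentially private mechanism that, if $\min e_S\le\rho$, outputs $v$ with $e_S(v)\le\rho+3\Delta$ with probability at least $1-\beta$.
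\end{claim}
\begin{proof}
Set $e_S(0)=e_S(M+1)=\infty$. The candidates are the nodes of the binary search tree. These are pairs $(l,l')$ with $l'-l\ge2$, starting from $(0,M+1)$ and split at the midpoint $o=\lfloor(l+l')/2\rfloor$. The tree has at most $\lceil\log_2(M+1)\rceil$ levels. The score of a node is the positive part of
\[
\min\Big\{\min\{e_S(l),e_S(l')\}-(\rho+\Delta),\ \ (\rho+\Delta)-\min_{l<v<l'}e_S(v),\ \ \rho+3\Delta-e_S(o)\Big\}.
\]
It has sensitivity $1$. If it is positive, the set $\{v:e_S(v)<\rho+\Delta\}$ meets the interior of the node and avoids both endpoints. So the interior contains a whole maximal interval of that set. Nodes on one level have disjoint interiors, and hence at most $K$ nodes have positive score.

Suppose $e_S(v^*)\le\rho$. Follow the search path of $v^*$ to the first node whose midpoint has value at most $\rho+2\Delta$. This node exists, because $v^*$ is eventually a midpoint. Its interior contains $v^*$, and both of its endpoints have value above $\rho+2\Delta$. So its score is at least $\Delta$. Apply Lemma~\ref{lem:choose} and output the midpoint of the chosen node, or $1$ on failure.
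\end{proof}

The labeler receives a sample $S$ of size $n$ and starts from the $0$-cell $P_0=\R^0$. For $i=1,\dots,p$ it does the following.
\begin{enumerate}
\item For each piece $v$ over $P_{i-1}$, let $e_S(v)$ be the least number of errors on $S$ of any $h_\theta$ with $(\theta_1,\dots,\theta_i)$ in that piece.
\item Choose a piece $P_i$ by Claim~\ref{clm:line} with $\rho=3(i-1)\Delta$. Use privacy parameters $\big(\varepsilon/\sqrt{8p\ln(2/\delta)},\ \delta/(2p)\big)$ and failure probability $\beta/(2p)$.
\end{enumerate}
It outputs $h_\theta$ for a point $\theta\in P_p$ that depends only on $P_p$.

\subsection{Analysis}
\begin{claim}\label{clm:labeler}
This is an $(\varepsilon,\delta,\alpha,\beta)$-offline labeler with sample size
\[
n=O\!\left(\frac{d^{1.5}\sqrt{\log(2/\delta)}\,\log\log T}{\alpha\varepsilon}\right)+\tilde O\!\left(\frac{d^{2.5}}{\alpha^2\varepsilon}\right).
\]
\end{claim}
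\begin{proof}
Halfspaces induce at most $I=(n+1)^p$ labelings of the points of $S$. The parameters that induce one of them form a convex set. Its projection to $\R^i$, intersected with $P_{i-1}\times\R$, is also convex. By Claim~\ref{clm:interval}, every sublevel set of $e_S$ is therefore a union of at most $I$ intervals. So Claim~\ref{clm:line} applies in each step with $K=(n+1)^p2^{p+1}\log_2T$ and
\[
\Delta=O\!\left(\frac{\sqrt{p\log(2/\delta)}}{\varepsilon}\Big(p\log n+\log\log T+\log\frac{p}{\beta\varepsilon\delta}\Big)\right).
\]
Privacy follows from Fact~\ref{fact:comp}.

The target makes no errors on $S$. By induction, with probability at least $1-\beta/2$, every $P_i$ contains the first $i$ coordinates of a parameter with at most $3i\Delta$ errors. For the stated $n$ we have $3p\Delta\le\alpha n/2$. Also, with probability at least $1-\beta/2$ the sample is an $(\alpha/2)$-approximation for the disagreement sets. Then $P_p$ contains a parameter of error at most $\alpha$, and this parameter labels $Z$ as the output does.
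\end{proof}

For $A\ge1$ and $y>0$ we have $A\ln y\le y+A\ln A$. Taking $A=d^{1.5}\sqrt{\ln(2/\delta)}$ and $y=\ln T$ shows that $n=O(\log T/(\alpha\varepsilon))+\tilde O(d^{2.5}/(\alpha^2\varepsilon))$. Theorem~\ref{thm:reduction} gives our second main result.

\begin{theorem}\label{thm:half}
Halfspaces over $\R^d$ have an $(\varepsilon,\delta,\alpha,\beta)$-private predictor against $T$ adaptive queries with
\[
N=O\!\left(\frac{\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{2.5}}{\alpha^4\varepsilon}\right).
\]
\end{theorem}

\section{A Lower Bound for Adaptive Adversaries}
In this section $\C$ has infinite Littlestone dimension, and we fix an $(\varepsilon,\delta,\alpha,1/4)$-private predictor for $\C$ against $T$ adaptive queries, with sample size $N$. Notation is local to the section. We use the absolute constants
\[
B=128,\qquad\eta=\frac1{25B},\qquad g=\Big\lceil\frac{224\ln B}{\eta}\Big\rceil,\qquad b=B^g,\qquad G=28B^3b.
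\]
For an integer $J\ge1$ put
\[
H=gJ,\qquad\lambda=B^{2J+1},\qquad T_0=b^{4J+4}.
\]
We take the largest $J$ with $T_0^2\le T$. For large $T$ we have $J=\Theta(\log T)$.

\subsection{Additional Preliminaries}
The \emph{order type} of a sequence of integers records which pairs of entries satisfy $<$, $=$ or $>$.
\begin{claim}\label{clm:ramsey}
For every $M$ and $\zeta>0$ there are $M$ points of $X$, which we identify with $1,\dots,M$, with the following properties.
\begin{enumerate}
\item For each $t\in[M]$, some concept labels $x\in[M]$ by $+1$ exactly when $x\ge t$.
\item Consider two interactions on $[M]$, each with a fixed sample and a deterministic adversary. Suppose the samples have the same label sequence. Suppose also that for every answer sequence, the sample points followed by the queries have the same order type in both. Then the two distributions of answers are within total variation distance $\zeta$.
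\end{enumerate}
\end{claim}
\begin{proof}
A class of infinite Littlestone dimension has arbitrarily long ordered sets with the first property (Shelah and Hodges; see~\cite{ALMM19}), and subsets inherit it. Let $p(S,x,y)$ be the probability that the predictor, on sample $S$, answers the fixed query sequence $x$ by $y$. Color each subset of size at most $N+T$ by the table of values $\lfloor2^Tp(S,x,y)/\zeta\rfloor$, indexed by the labels, by $y$, and by the order types of $(S,x)$ that use exactly this subset. The number of colors does not depend on the length of the ordered set.

Ramsey's theorem, applied once for each size, gives $M$ points on which the color depends only on the size. An adaptive deterministic adversary receives $y$ with probability $p(S,x(y),y)$, where $x(y)$ is the query sequence it asks when answered by $y$. These probabilities differ by at most $\zeta2^{-T}$ between the two interactions.
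\end{proof}

We divide time into \emph{steps} $1,\dots,T_0$. For $0\le i\le H+1$, partition the steps into consecutive \emph{blocks of height $i$}, each of $B^i$ steps. A block of positive height has $B$ children. Let $v_i(t)$ be the block of height $i$ that contains $t$, and let $u_i(t)$ be its first step.

Suppose some of the steps are called \emph{ticks}. For a tick $t$ and $i\in[H]$, let $\rho$ be the number of ticks in $[u_i(t),t]$. Height $i$ is \emph{regular for $t$} if
\begin{itemize}
\item $\rho\ge2$, and $v_i(t)$ is not one of the first two children of $v_{i+1}(t)$;
\item each of those two children contains at least $\rho/4$ ticks; and
\item $v_{i+1}(t)$ contains at most $2B^2\rho$ ticks before $u_i(t)$.
\end{itemize}
The tick $t$ is \emph{irregular} if fewer than $3H/4$ heights are regular for it. This depends only on the ticks up to $t$.

\begin{claim}\label{clm:irregular}
For every set of ticks, fewer than $T_0/(8\lambda^2)$ ticks are irregular.
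\end{claim}
\begin{proof}
Write $\#v$ for the number of ticks in a block $v$. If $\#v>0$, a child $v'$ has share $p(v')=\#v'/\#v$. Call $v$ balanced if all its shares lie in $[1/(2B),2/B]$. Call height $i\in[H+1]$ bad for the tick $t$ if $v_i(t)$ is unbalanced or $t$ lies in one of its first two children.

Suppose neither $i$ nor $i+1$ is bad. The first two children of $v_i(t)$ precede $t$ and hold at least a $1/B$ share of its ticks. So $\rho\ge2$ and $\rho\le\#v_i(t)\le B\rho$. Since $v_{i+1}(t)$ is balanced, each of its children has at least $\#v_i(t)/4\ge\rho/4$ ticks, and $\#v_{i+1}(t)\le2B\,\#v_i(t)\le2B^2\rho$. Thus $i$ is regular. It follows that an irregular tick has more than $H/8$ bad heights.

Give a child $v'$ of $v$ the weight $\sqrt{p(v')/B}$. Multiply it by $e^\eta$ if $v$ is unbalanced or $v'$ is one of the first two children. We have
\[
\sum_{v'}\sqrt{p(v')/B}=1-\frac12\sum_{v'}\Big(\sqrt{p(v')}-\sqrt{1/B}\Big)^2.
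\]
If $v$ is unbalanced, this is at most $1-\eta$, so the weights of its children sum to at most $1$. If $v$ is balanced, they sum to at most $1+(e^\eta-1)\cdot2\sqrt2/B\le e^{\eta/16}$.

Fix a block $v$ of height $H+1$. For each tick in $v$, multiply the weights along the path from $v$ to that tick. These products sum to at most $e^{\eta(H+1)/16}$. The shares along a path multiply to $1/\#v\ge B^{-(H+1)}$, so an irregular tick has product at least $B^{-(H+1)}e^{\eta H/8}$. Hence the fraction of steps of $v$ that are irregular ticks is at most
\[
e^{-\eta(H-1)/16}\le e^{-\eta H/32}\le B^{-7J}<1/(8\lambda^2).\qedhere
\]
\end{proof}

\subsection{The Adversary}
\paragraph{The distribution.} Use the points of Claim~\ref{clm:ramsey} with $M=(2JG+1)(T_0+G+1)$, for a $\zeta$ chosen below. From left to right, place a dummy atom and then $2J$ groups of $G$ atoms each. Every atom is followed by a gap of $T_0+G$ other points. The target labels the dummy and groups $1,\dots,J$ by $-1$, and the other groups by $+1$. Each atom in a group has mass $7\alpha/H$, and the dummy has the remaining mass. This defines a distribution $\D$ when $\alpha\le g/(14G)$.

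\paragraph{Steps and colors.} In step $t$ the adversary first asks a \emph{marker} $z_t$, where $z_1<z_2<\cdots$. It then asks $r=\lceil50\ln(200T_0)\rceil$ \emph{tests}. Each test repeats the marker $z_{u_i(t)}$ for a fresh uniform $i\in[H]$. The \emph{color} of the step is $+1$ if at least half of its tests are answered $+1$, and $-1$ otherwise. This uses $T_0(r+1)\le T$ queries, and any remaining queries repeat the last marker.

\paragraph{Two strategies.} The strategies differ in what they count as a tick, and in an integer $m_0$.
\begin{itemize}
\item In strategy $\mathsf A$, the ticks are the steps of color $+1$, and $m_0=T_0/(8\lambda)$.
\item In strategy $\mathsf B$, every step is a tick, and $m_0=T_0/2$.
\end{itemize}
Put $m_j=b^{2J+1-j}$ for $1\le j\le2J+1$, and note that $m_0\ge bm_1$. Let $s_{-1}=0$. For $0\le j\le2J$ the adversary draws $s_j-s_{j-1}$ independently and uniformly from $\{m_j+1,\dots,2m_j\}$.

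Let $\cnt(u)$ be the number of ticks before step $u$. Step $u$ belongs to \emph{stage} $j\le2J$ if $s_{j-1}\le\cnt(u)<s_j$, and to stage $2J+1$ if $\cnt(u)\ge s_{2J}$. In strategy $\mathsf A$, stage $J+i$ \emph{owns} group $i$ for $i\in[J]$. In strategy $\mathsf B$, stage $j$ owns group $j$ for $j\in[2J]$. No other stage owns a group.

\paragraph{Markers.} Let $u$ be a step in a stage $j$ that owns a group. The step is \emph{marked} if there is a block $v$ such that
\begin{itemize}
\item $u$ is the first step of a child of $v$ other than the first two;
\item each of the first two children of $v$ contains at least $m_j/(4b)$ ticks; and
\item $v$ contains at most $6B^2m_j$ ticks before $u$.
\end{itemize}
This is known when step $u$ begins. Let $z_0$ be the dummy. In a marked step, $z_u$ is the smallest unused atom of the group owned by the current stage. In any other step, $z_u$ is the smallest point larger than $z_{u-1}$ and larger than all atoms owned by earlier stages. Such a marker lies among the first $T_0$ points of a gap. The next claim shows that a group never runs out of atoms.

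\begin{claim}
Each stage has at most $G$ marked steps.
\end{claim}
\begin{proof}
Number the ticks in order. For stage $j$, consider those with numbers in $(s_{j-1}-6B^2m_j,\ s_j]$. There are at most $7B^2m_j$ of them. Call a block heavy if it contains at least $m_j/(4b)$ of these ticks. The heavy blocks form a forest whose leaves are disjoint, so it has at most $28B^2b$ leaves. A block that causes a mark in stage $j$ has two heavy children, so there are at most $28B^2b$ such blocks. Each causes at most $B$ marks.
\end{proof}

\subsection{Analysis}
A positive integer $n$ is \emph{flagged} if there is no $n$th tick, or the $n$th tick is irregular, or the strategy is $\mathsf B$ and the $n$th tick has color $+1$. For a given strategy, the set $F$ of flagged integers depends only on the colors. The \emph{target} is the integer $s_{2J}+1$.

\begin{claim}\label{clm:target}
In either strategy, the target is unflagged with probability at most $0.26$.
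\end{claim}
\begin{proof}
Consider a test in step $t$, answered by the hypothesis $h$. Given the past and $h$, the answer is $+1$ with probability $\frac1H|\{i\in[H]:h(z_{u_i(t)})=1\}|$. By Azuma's inequality, the fraction of $+1$ answers in a step differs from the average of these probabilities by more than $0.1$ with probability at most $2e^{-r/50}$. With probability at least $0.99$ this happens in no step. Then in every step $t$, some hypothesis of that step gives $z_{u_i(t)}$ the color of the step for at least $0.4H$ heights $i$.

Assume this, and suppose the target is unflagged. Let $t$ be the step of tick number $s_{2J}+1$, let $i$ be regular for $t$, and put $u=u_i(t)$. Then $\cnt(u)=s_{2J}+1-\rho$ with $2\le\rho\le B^H=m_{J+1}$. So $u$ lies in a stage $j$ with $J<j\le2J$. Since $s_{j-1}\le\cnt(u)<s_j$,
\[
m_j/b=m_{j+1}\le\rho\le1+2(m_j+\dots+m_{2J})\le3m_j.
\]
The three conditions for regularity now show that $u$ is marked, with $v=v_{i+1}(t)$. Hence $z_u$ is an atom owned by a stage $j>J$.

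In strategy $\mathsf A$ this atom has label $-1$ and step $t$ has color $+1$. In strategy $\mathsf B$ it has label $+1$ and step $t$ has color $-1$. Different regular heights give different atoms, because $u_i(t)>u_{i+1}(t)$ when $i$ is regular. At least $3H/4$ heights are regular, so some hypothesis errs on at least $0.15H$ atoms. Their mass is at least $1.05\alpha$. By accuracy, this has probability at most $1/4$.
\end{proof}

We now show that, for small $N$, privacy forces the target to be unflagged more often than this. For $0\le j\le2J+1$ define the integer $Q_j=m_j/B^{2J+1-j}$. Thus $Q_0=m_0/\lambda$ and $Q_{2J+1}=1$. Stage $j\le2J$ \emph{overflows} if $|F\cap(s_{j-1},s_j]|\ge Q_j$. For $-1\le j\le2J$ let
\[
\Phi_j=\mathbf 1[\text{none of the stages }0,\dots,j\text{ overflows}]\cdot\min\left\{1,\frac{|F\cap(s_j,s_j+3m_{j+1}]|}{Q_{j+1}}\right\}.
\]
If stage $j$ is the first to overflow, then $\Phi_{j-1}=1$. If no stage overflows and the target is flagged, then $\Phi_{2J}=1$.

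\begin{claim}\label{clm:contract}
Let $0\le j\le2J$. For fixed $F$ and $s_0,\dots,s_{j-1}$, the mean of $\Phi_j$ over the choice of $s_j$ is at most $\Phi_{j-1}/32$.
\end{claim}
\begin{proof}
We may assume that no earlier stage overflows. Let $F'$ consist of the first $Q_j$ elements of $F\cap(s_{j-1},s_{j-1}+3m_j]$, or all of them if there are fewer. Then $\Phi_{j-1}=|F'|/Q_j$. The window $I=(s_j,s_j+3m_{j+1}]$ lies inside $(s_{j-1},s_{j-1}+3m_j]$. It contains any given integer with probability at most $3m_{j+1}/m_j$.

Suppose stage $j$ does not overflow and $I$ contains an element of $F\setminus F'$. Then $|F'|=Q_j$. The largest element of $F'$ exceeds $s_j$ and precedes that element, so it lies in $I$. Therefore
\[
\Phi_j\le\frac{|F'\cap I|}{Q_{j+1}}+\mathbf 1\big[|F'|=Q_j\text{ and }\max F'\in I\big].
\]
Taking means gives
\[
\E\Phi_j\le\Phi_{j-1}\cdot\frac{3m_{j+1}}{m_j}\Big(\frac{Q_j}{Q_{j+1}}+1\Big)\le\Phi_{j-1}\Big(\frac3B+\frac3b\Big)\le\frac{\Phi_{j-1}}{32}.\qedhere
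\]
\end{proof}

For $0\le j\le2J$, let $\Exp_j$ be the interaction in which the stages after $j$ own no group. Thus $\Exp_{2J}$ is the real interaction. For a fixed sample $S$ from $\D$, write $\E_j$ for expectation in $\Exp_j$. Let $N_j$ be the number of sample points in the group owned by stage $j$, or $0$ if there is no such group. Put $A_j=e^{2\varepsilon N_j}$ and $\delta'=\zeta+\delta/\varepsilon$.

\begin{claim}\label{clm:hybrid}
Let $1\le j\le2J$, and let $f$ be a $[0,1]$-valued function of the adversary's coins and the answers. Then $\E_jf\le A_j(\E_{j-1}f+\delta')$.
\end{claim}
\begin{proof}
If stage $j$ owns no group, the two interactions are the same. Otherwise, map the $G$ atoms of its group, in order, to the last $G$ points of the gap that follows the group. Apply this map to $S$, keeping the labels, to obtain $S'$. This changes $N_j$ examples and preserves the order type of the sample.

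Fix the adversary's coins and an answer sequence. Compare $\Exp_j$ on $S'$ with $\Exp_{j-1}$ on $S$. In both, the markers increase and the tests repeat the markers of the same steps. The markers before stage $j$ are identical. In both, each later marker lies above the dummy and the earlier groups, and below the sample points that came from this group or a later one. So the order types agree.

By Claim~\ref{clm:ramsey} and~\eqref{eq:group}, we get $\E_jf\le e^{\varepsilon N_j}(\E_{j-1}f+\zeta+N_j\delta)$. Finally, $N_j\le e^{\varepsilon N_j}/\varepsilon$.
\end{proof}

\begin{claim}\label{clm:escape}
Suppose $N\le H/(77G\alpha\varepsilon)$ and $(2J+1)\delta'\le1/70$. Then in one of the two strategies the target is unflagged with probability at least $1/3$.
\end{claim}
\begin{proof}
In $\Exp_0$ the queries do not depend on the strategy. Consider the event that at least $T_0/(4\lambda)$ steps have color $+1$ in $\Exp_0$, with $S$ random. Use strategy $\mathsf A$ if this event has probability at least $1/2$, and strategy $\mathsf B$ otherwise.

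For $\mathsf A$, on this event the first $2m_0$ ticks exist. By Claim~\ref{clm:irregular}, fewer than $T_0/(8\lambda^2)=Q_0$ of them are flagged. For $\mathsf B$, outside this event fewer than $T_0/(4\lambda)+T_0/(8\lambda^2)<Q_0$ of the first $2m_0$ ticks are flagged. So for the chosen strategy, stage $0$ overflows in $\Exp_0$ with probability at most $1/2$.

Fix $S$ and let $y_j=\E_j\Phi_j$. The queries in $\Exp_0$ do not depend on $s_0$, so Claim~\ref{clm:contract} gives $y_0\le1/32$. For $j\ge1$, the queries in $\Exp_{j-1}$ do not depend on $s_j-s_{j-1}$. Claims~\ref{clm:hybrid} and~\ref{clm:contract} then give $y_j\le A_j(y_{j-1}/32+\delta')$. Unrolling,
\begin{equation}\label{eq:unroll}
y_{j-1}\le32^{-j}A_1\cdots A_{j-1}+\delta'\sum_{i=1}^{j-1}32^{-(j-1-i)}A_i\cdots A_{j-1}.
\end{equation}

Whether stage $j$ is the first to overflow is determined by the coins and the colors of the steps in stages $0,\dots,j$. This remains true if tick $s_j$ never occurs, since all steps then belong to these stages. On these steps the real interaction coincides with $\Exp_j$. For $j\ge1$, Claim~\ref{clm:hybrid} therefore bounds the probability of this event by $A_j(y_{j-1}+\delta')$. The probability that no stage overflows and the target is flagged is at most $y_{2J}$. Since $A_{2J+1}=1$, we obtain
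\[
\Pr[\text{the target is flagged}]\le\frac12+\sum_{j=1}^{2J+1}\E_S\big[A_j(y_{j-1}+\delta')\big].
\]

Each group has mass $p=7G\alpha/H$, and $\varepsilon pN\le1/11$ by assumption. A product of $l$ distinct factors $A_i$ therefore has mean at most
\[
\big(1+lp(e^{2\varepsilon}-1)\big)^N\le e^{7\varepsilon pNl}\le2^l.
\]
By~\eqref{eq:unroll}, the $j$th term of the sum is at most
\[
16^{-j}+\delta'\sum_{l\ge0}32^{-l}2^{l+2}+2\delta'\le16^{-j}+7\delta'.
\]
So the target is flagged with probability at most $1/2+1/15+1/10=2/3$.
\end{proof}

Take $\zeta=1/(140(2J+1))$. If $\delta\le\varepsilon\zeta$ and $\alpha\le g/(14G)$, then Claims~\ref{clm:target} and~\ref{clm:escape} contradict each other unless $N>gJ/(77G\alpha\varepsilon)$. Since $J=\Theta(\log T)$, this proves our third main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $T_1$ with the following property. Let $\C$ have infinite Littlestone dimension, and let $T\ge T_1$, $\alpha\le c_0$, $\beta\le1/4$, $\varepsilon\le1$ and $\delta\le c_0\varepsilon/\log T$. Then every $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $\C$ against $T$ adaptive queries has
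\[
N\ge\frac{c_0\log T}{\alpha\varepsilon}.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\alpha\le c_0$, $\beta\le1/4$ and $\varepsilon\le1$. Let $T$ be sufficiently large, and let $\delta=1/\log^2T$.
\begin{enumerate}
\item If $\log T\ge d^3$, the sample complexity of halfspaces over $\R^d$ against $T$ adaptive queries is $\Theta(\log T)$, with constants independent of $d$.
\item For each fixed class of finite VC dimension, the sample complexity is $\Theta(\log T)$ if its Littlestone dimension is infinite, and at most $(\log\log T)^{O(1)}$ otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
In these ranges the additive terms of Theorems~\ref{thm:vc} and~\ref{thm:half} are $O(\log T)$, and Theorem~\ref{thm:lower} gives the matching lower bounds. A fixed class of finite Littlestone dimension has a private PAC learner with sample size polynomial in $\log(1/\delta)$~\cite{BLM20}, and its hypothesis answers all queries.
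\end{proof}

\appendix
\section{Parameter Setting for Algorithm~\ref{alg}}\label{app}
Recall that $w=1/a=\lceil501/\alpha\rceil$, $\Lambda=6d\ln(m+2)/a^2$ and $R=\lceil4\Lambda\rceil$. As functions of $m$, set
\begin{itemize}
\item $r=\lceil\ln(8(\Lambda/a+1)/\beta)\rceil$ and $\delta_1=\min\{\delta,(2a)^r/r\}$;
\item $\varepsilon_0=\varepsilon/\sqrt{16R\ln(2/\delta_1)}$ and $\delta_0=\delta_1/(4R)$;
\item $k=\big\lceil\max\{r/a,\ 20+(20/\varepsilon_0)\ln(1/\delta_0)\}\big\rceil$;
\item $m'=m+\lceil6\ln(4w(T+1)/\beta)/(a\varepsilon)\rceil$.
\end{itemize}
Lemma~\ref{lem:noise} applies with $A=k/10$ and parameters $(\varepsilon_0,\delta_0)$. By Fact~\ref{fact:comp}, $2R$ such releases are $(\varepsilon,\delta_1)$-differentially private, as Claim~\ref{clm:privacy} requires. We also have $r/k\le a$, $\delta_1\le(2a)^r/r$ and $2e^{-r}(\Lambda/a+1)\le\beta/4$, as Claim~\ref{clm:gain} requires. Each monitor is accurate to within $a$ except with probability $\beta/(4w)$, and each call to the labeler fails with probability at most $a\beta/4=\beta/(4w)$.

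It remains to choose $m$. We need $m\ge\Lambda/a$, and we need Fact~\ref{fact:vc} to apply to $\W$ with $v=2dw$ and failure probability $\beta/(4(k+w))$. Now $k$ is at most $\sqrt d/(a\varepsilon)$ times a factor polylogarithmic in $m,d,1/a,1/\beta,1/\delta$. So both conditions hold for some $m=\tilde O(d/a^3)$. Neither $m$ nor $k$ depends on $T$. If the labeler uses $n$ examples, the total sample size is
\[
N=km+w(m'+n)=O\!\left(\frac n\alpha+\frac{\log T}{\alpha^2\varepsilon}\right)+\tilde O\!\left(\frac{d^{1.5}}{\alpha^4\varepsilon}\right).
\]

\end{document}
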